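\documentclass[10pt,a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dif}{\,\mathrm{d}}

\title{The Cost of a Non-Uniform Variable Distribution\\ in Random SAT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In non-uniform random $k$-SAT, the variables of each clause are drawn from a distribution $\vec p$ and receive fair signs. We ask which of two distributions gives more satisfiable formulas, and by how much.

If all literals are independent, so that a clause may repeat a variable, we show that the probability of satisfiability is \emph{Schur-concave}: flattening $\vec p$ never decreases it. This holds for every number of variables and clauses and for every type of Boolean constraint.

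For fixed $k\ge3$ and the usual model without repeated variables, we determine the order of the loss. Let $r_k$ be the uniform threshold and $h(\vec p)$ the squared Hellinger distance from the uniform distribution. If $\|\vec p\|_2\to0$, formulas are \emph{unsatisfiable} with high probability above the density $r_k-c\,h(\vec p)$. If the weights $np_i$ have a bounded moment of some order greater than $k/(k-1)$, formulas are \emph{satisfiable} with high probability below the density $r_k-C\,h(\vec p)$. A moment of order $k/(k-1)$ does not suffice.

For the power law $p_i\propto i^{-1/(\beta-1)}$ with $k\ge3$ and $\beta>(2k-1)/(k-1)$, the threshold increases strictly with $\beta$, at a rate that does not vanish as $n\to\infty$. It equals $r_k-\Theta(\beta^{-2})+o(1)$.
\end{abstract}

\section{Introduction}

The variables of an industrial SAT instance occur with very different frequencies. Non-uniform random $k$-SAT imitates this by drawing the variables of its $m$ clauses from a distribution $\vec p=(p_1,\dots,p_n)$. The expected number of satisfying assignments is $2^n(1-2^{-k})^m$ whatever $\vec p$ is. Making $\vec p$ uneven constrains some variables more and others less, and the first moment does not say which effect wins. This paper compares different distributions directly.

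\medskip\noindent
{\bf Uniform random SAT:}
For the uniform distribution $\vec u$, Friedgut~\cite{Fri} proved that the transition to unsatisfiability is sharp, and Ding, Sly, and Sun~\cite{DSS} located it for large $k$. Carenini~\cite{Car} showed that a limiting threshold $r_k$ exists for every $k\ge3$: the probability of satisfiability tends to $1$ at each fixed density $m/n<r_k$ and to $0$ at each fixed density above $r_k$. Other proofs are given in~\cite{OAIlim,Pan}. Achlioptas and Vorobyev~\cite{AV} identified $r_k$ with the prediction of survey propagation, which gives $r_3=4.2667\ldots$

\medskip\noindent
{\bf Power law random SAT:}
Ans\'otegui, Bonet, and Levy~\cite{ABL09} proposed to let $\vec p$ follow a power law. Friedrich, Krohmer, Rothenberger, Sauerwald, and Sutton~\cite{FKRSS} found the critical exponent $\frac{2k-1}{k-1}$ of this model. Below it, formulas are unsatisfiable at every constant density. Above it, they are satisfiable at a sufficiently small constant density. The same authors derived a single-flip upper bound on the threshold and noticed that, among distributions with $\|\vec p\|_2^2=o(1)$, this \emph{bound} is largest for $\vec u$, where it is $4.67$ for $k=3$. Their numerical bounds also grow with the exponent $\beta$. We ask whether these are properties of the method or of the formulas.

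For $k=2$ one can read off the answer, since the threshold is at $m=1/\|\vec p\|_2^2$ whenever $\max_ip_i=o(\|\vec p\|_2)$~\cite{FR19}; see also~\cite{FKRS,ABL17}. For $k\ge3$ there are experiments~\cite{FKRS} and sufficient conditions for sharpness~\cite{FR18}. We know of no published result that orders the thresholds or determines the size of their differences.

\medskip\noindent
{\bf Our results:}
We write $\vec q\prec\vec p$ if $\vec p$ \emph{majorizes} $\vec q$, that is, if for every $l$ the $l$ largest entries of $\vec p$ have at least the total mass of the $l$ largest entries of $\vec q$. Every distribution majorizes $\vec u$. Section~\ref{sec:schur} proves an exact inequality for independent literals.

\begin{restatable*}{theorem}{stateschur}\label{thm:schur}
Let $G$ be any Boolean function of $M$ arguments. Let $P_G(\vec p)$ be the probability that $G(\ell_1,\dots,\ell_M)$ is satisfiable, where the literals $\ell_1,\dots,\ell_M$ are independent, have fair signs, and have variables distributed according to $\vec p$. If $\vec q\prec\vec p$, then $P_G(\vec q)\ge P_G(\vec p)$.
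\end{restatable*}

Suitable choices of $G$ give $k$-SAT, NAE-SAT, XOR-SAT, formulas with mixed clause lengths, and the event that a MAX-SAT optimum exceeds a given value.

The remaining results concern the formula $\Phi(\vec p,m)$ of~\cite{FKRSS}, in which each clause has $k$ distinct variables (Definition~\ref{def:model}). We measure non-uniformity by the squared Hellinger distance
\[
h(\vec p):=\sum_{i=1}^n\Big(\sqrt{p_i}-\sqrt{1/n}\Big)^2 .
\]
Our main theorem, proved in Section~\ref{sec:hell}, shows that this quantity gives the loss in the threshold up to constant factors.

\begin{restatable*}{theorem}{statehell}\label{thm:hell}
Fix $k\ge3$, $s>\frac{k}{k-1}$ and $K\ge1$. There are constants $c=c(k)>0$ and $C=C(k,s,K)$ such that the following holds for every fixed $\eps>0$ and every sequence of distributions $\vec p$.
\begin{enumerate}
\item[(a)] If $\|\vec p\|_2^2=o(1)$ and $\frac mn\ge r_k-c\,h(\vec p)+\eps$, then $\Phi(\vec p,m)$ is unsatisfiable with probability $1-e^{-\Omega(n)}$.
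\item[(b)] If $\frac1n\sum_i(np_i)^s\le K$ and $\frac mn\le r_k-C\,h(\vec p)-\eps$, then $\Phi(\vec p,m)$ is satisfiable with high probability.
\end{enumerate}
\end{restatable*}

Here \emph{with high probability} (w.h.p.) means with probability $1-O(n^{-\delta})$ for some $\delta>0$. Part~(a) improves the general upper bound of~\cite{FKRSS} to the optimal value $r_k$. It also shows that, when $\|\vec p\|_2^2=o(1)$, only asymptotically uniform distributions can reach $r_k$. Part~(b) is false for $s=\frac k{k-1}$ (Section~\ref{sec:disc}).

Section~\ref{sec:pl} compares power laws with each other. Let $\vec p^{\,\beta}$ be the concrete power law of~\cite{FKRSS}, indexed so that $p^\beta_i\propto i^{-1/(\beta-1)}$, and let $\vec p^{\,\infty}=\vec u$.

\begin{restatable*}{theorem}{statepl}\label{thm:pl}
Fix $k\ge3$. There are numbers $r_{k,n}(\beta)$, defined for $\frac{2k-1}{k-1}<\beta\le\infty$, with $r_{k,n}(\infty)\to r_k$ and the following properties.
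\begin{enumerate}
\item[(a)] For fixed $\beta$ and $\eps>0$, the formula $\Phi(\vec p^{\,\beta},m)$ is w.h.p.\ satisfiable if $\frac mn\le r_{k,n}(\beta)-\eps$ and w.h.p.\ unsatisfiable if $\frac mn\ge r_{k,n}(\beta)+\eps$.
\item[(b)] For every $\beta_0>\frac{2k-1}{k-1}$ there are $c,C,n_0>0$ such that for $n\ge n_0$ and $\beta_0\le\beta<\beta'\le\infty$,
\[
c\le\frac{r_{k,n}(\beta')-r_{k,n}(\beta)}{(\beta-1)^{-2}-(\beta'-1)^{-2}}\le C .
\]
\end{enumerate}
In particular, $r_{k,n}(\beta)=r_k-\Theta(\beta^{-2})+o(1)$, with constants depending only on $k$.
\end{restatable*}

\medskip\noindent
{\bf Techniques:}
Two Boolean variables are either equal or opposite. We observe that this turns the probability of unsatisfiability into a \emph{noise stability}, whose correlation parameter is the imbalance between the two variables. The Fourier expansion then has non-negative coefficients, which proves Theorem~\ref{thm:schur}. The quantitative results come from bounding its quadratic term from below and the whole series from above. The nearest argument we know is Vorobyev's comparison of sign distributions~\cite[Lemma~4]{Vor}, where the two values of a single variable produce a square.

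We also use three tools from the uniform model: Carenini's comparison of short and full clauses~\cite{Car}, the lifetime and variable-flip arguments of OpenAI~\cite{OAIvar}, and OpenAI's deletion estimate~\cite{OAIcomp}, which Panchenko~\cite{Pan} presents for all $k\ge3$. Lemmas~\ref{lem:short}, \ref{lem:delete} and~\ref{lem:flip} are weighted versions of these, and we prove them in full. They alone do not give Theorem~\ref{thm:hell}(b) for $s$ close to $\frac k{k-1}$. For that we add a recursion over the heavy variables (Lemma~\ref{lem:boot}).

\section{Definition of the Model and Preliminaries}\label{sec:prelim}

Truth values are written as $\pm1$, and $[n]=\{1,\dots,n\}$.

\begin{definition}[Random $k$-SAT]\label{def:model}
A \emph{free clause} is the disjunction of $k$ independent literals, each with a variable drawn from $\vec p$ and a fair sign. It is \emph{proper} if its variables are distinct. The formula $\Phi^{\rm free}(\vec p,m)$ consists of $m$ independent free clauses. The formula $\Phi(\vec p,m)$ consists of $m$ independent free clauses, each conditioned to be proper.
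\end{definition}

A free clause fails to be proper with probability at most $\binom k2\|\vec p\|_2^2$. We call $w_i:=np_i$ the \emph{weight} of variable $i$. A \emph{transfer} replaces two entries of $\vec p$ by two numbers that lie between them and have the same sum. We have $\vec q\prec\vec p$ if and only if finitely many transfers lead from $\vec p$ to $\vec q$~\cite[Section~2.B]{MOA}.

Except in Section~\ref{sec:schur} and one remark in Section~\ref{sec:disc}, $k\ge3$ is fixed and $\gamma:=\frac k{k-1}$.

\begin{definition}[Regularity]
Let $\gamma<s\le2$ and $K\ge1$. A non-negative vector $\vec p$ with $\sum_ip_i\le1$ is \emph{$(s,K)$-regular}, or simply \emph{regular}, if $\frac1n\sum_iw_i^s\le K$.
\end{definition}

The restriction $s\le2$ loses nothing, since higher moments bound the second. Total mass below $1$ is needed only for Lemma~\ref{lem:boot}. A regular vector satisfies
\begin{equation}\label{eq:pmax}
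p_{\max}:=\max_ip_i\le K^{1/s}n^{-\alpha},\qquad\text{where }\alpha:=1-\tfrac1s>\tfrac1k .
\end{equation}
The letters $c,C$ denote positive constants that depend only on $k,s,K$ and may change from line to line. We always assume that $n$ is large in terms of $k,s,K$.

\medskip\noindent
{\bf The clause process.}
Let each ordered, signed clause on variables $i_1,\dots,i_k$, not necessarily distinct, arrive according to an independent Poisson process of rate $2^{-k}p_{i_1}\cdots p_{i_k}$. If $\vec p$ is a distribution, this means that free clauses arrive at rate $1$.

A \emph{state} is an element of $\{+1,-1,*\}^n$. It \emph{violates} a clause if it makes all its literals false, where a literal on a starred variable is never false. A collection of constraints \emph{kills} a non-empty set $A$ of states if each state of $A$ violates one of them. The \emph{backbone} $B(A)$ is the set of variables that have the same value in $\{\pm1\}$ throughout $A$, with $B(\emptyset)=\emptyset$. Its mass is $b(A):=\sum_{i\in B(A)}p_i$. One clause kills $A$ exactly when each of its literals is false throughout $A$. Hence, as in~\cite{BGT},
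\begin{equation}\label{eq:kill}
\text{the clauses that kill $A$ have total rate }(b(A)/2)^k .
\end{equation}

Given a starting set $A$, let $A_t$ be the set of its states that violate no clause up to time $t$. Let $T(A)$ be the first time at which $A_t=\emptyset$, and call $\Lambda(A):=\E\,T(A)$ the \emph{lifetime} of $A$. We abbreviate $B_t=B(A_t)$, $b_t=b(A_t)$ and $\Lambda_t=\Lambda(A_t)$. Unless stated otherwise, the starting set is $\{\pm1\}^n$. Our proxy for the threshold is
\[
r(\vec p):=\tfrac1n\,\Lambda(\{\pm1\}^n).
\]

Call a non-empty set $A$ \emph{admissible} if, in each of its states, the unstarred variables have mass at least $\frac12$. Each such state is violated at rate at least $4^{-k}$, so
\begin{equation}\label{eq:tail}
\Pr[T(A)>t]\le3^ne^{-t/4^k}\qquad\text{and}\qquad1\le\Lambda(A)\le N:=2\cdot4^kn .
\end{equation}
For admissible $A$ and all $\tau,L>0$ we also have
\begin{gather}
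\Pr[T(A)\le\tau]\le\tau/\Lambda(A),\label{eq:block}\\
\E\int_0^\infty\one[A_t\ne\emptyset,\ \Lambda_t<L]\dif t\le L .\label{eq:occ}
\end{gather}
For~\eqref{eq:block}, cut time into blocks of length $\tau$ and wait for the first block whose clauses alone kill $A$. For~\eqref{eq:occ}, apply the strong Markov property at the first time at which $\Lambda_t<L$. Sums over $L$ below run over the powers of two in $[1,N]$.

Suppose that finitely many constraints are each imposed an independent Poisson number of times. The derivative of the probability that some state survives, with respect to the mean of one constraint, is minus the probability that the survivors form a non-empty set which this constraint kills. With~\eqref{eq:kill} and the chain rule, this gives
\begin{equation}\label{eq:deriv}
\frac{\partial}{\partial p_i}\Pr[A_t\neq\emptyset]=-\frac{kt}{2^k}\,\E\big[\one[i\in B_t]\,b_t^{k-1}\big].
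\end{equation}

The next lemma says that constraints resembling $(k-1)$-clauses rarely kill a set with a long lifetime. For the uniform case, see~\cite{Car,OAIvar}.

\begin{lemma}\label{lem:short}
Let $\vec p$ be regular, $A$ admissible and $d\ge0$. Let $\nu$ be a finite measure on constraints such that, for every non-empty $A'\subseteq A$, the constraints that kill $A'$ have measure at most $d\,(b(A')/2+p_{\max})^{k-1}$. Then a Poisson collection of constraints with intensity $\nu$ kills $A$ with probability at most $Cd\,\Lambda(A)^{-1/\gamma}$.
\end{lemma}
\begin{proof}
Put $y:=\max\{\Lambda(A)^{-1/k},p_{\max}\}$ and $\tau:=2^{k-1}d/y$. By~\eqref{eq:pmax} and~\eqref{eq:tail}, $y\le C\Lambda(A)^{-1/k}$. For $\theta\in[0,1]$, let $Q(\theta)$ be the probability that $A$ is killed by a Poisson collection of intensity $\theta\nu$ together with an independent clause process run for time $(1-\theta)\tau$. By~\eqref{eq:block}, $Q(0)\le\tau y^k=d(2y)^{k-1}$. By~\eqref{eq:kill} and the differentiation rule above,
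\[
Q'(\theta)\le\sup_{z\ge0}\big(d(z+y)^{k-1}-\tau z^k\big)\le d(2y)^{k-1},
\]
because the expression in the supremum is non-positive for $z\ge y$. Hence $Q(1)\le2^kdy^{k-1}$.
\end{proof}

\section{Flatter Distributions are More Satisfiable}\label{sec:schur}

This section assumes nothing about $n$ or the distributions. We restate its result.

\stateschur

Fix two variables $i\ne j$, their total mass $\mu=p_i+p_j>0$, and all other entries of $\vec p$. Write
\begin{equation}\label{eq:line}
p_i=\mu\,\frac{1+\rho}2,\qquad p_j=\mu\,\frac{1-\rho}2,\qquad-1\le\rho\le1 .
\end{equation}
Let $J\subseteq[M]$ be the set of positions whose variable is $i$ or $j$. The \emph{environment} consists of $J$ and the literals outside $J$. Its law does not depend on $\rho$.

Given the environment, define $f\colon\{\pm1\}^J\to\{0,1\}$ as follows. Take one new variable $z$ and put the literal $y_lz$ in each position $l\in J$. Set $f(y)=1$ if the resulting instance is unsatisfiable. Let $f(y)=\sum_{S\subseteq J}\hat f(S)\prod_{l\in S}y_l$ be its Fourier expansion.

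\begin{lemma}\label{lem:stab}
Along the line~\eqref{eq:line},
\[
1-P_G(\vec p)=\sum_{d\text{ even}}W_d\,\rho^d,\qquad\text{where }W_d:=\E\sum_{|S|=d}\hat f(S)^2\ge0 .
\]
\end{lemma}
\begin{proof}
Condition on the environment. For $l\in J$, let $\xi_l$ be the sign of $\ell_l$. Put $\xi'_l=\xi_l$ if the variable of $\ell_l$ is $i$, and $\xi'_l=-\xi_l$ if it is $j$. The pairs $(\xi_l,\xi'_l)$ are independent, both coordinates are fair signs, and $\E[\xi_l\xi'_l]=\rho$.

If $x_j=x_i$, position $l$ has the value $\xi_lx_i$. If $x_j=-x_i$, it has the value $\xi'_lx_i$. The instance is therefore unsatisfiable if and only if $f(\xi)=f(\xi')=1$. This has conditional probability
\[
\E[f(\xi)f(\xi')]=\sum_{S,S'}\hat f(S)\hat f(S')\,\E\Big[\prod_{l\in S}\xi_l\prod_{l\in S'}\xi'_l\Big]=\sum_S\hat f(S)^2\rho^{|S|},
\]
which is the usual formula for noise stability~\cite[Chapter~2]{OD}. Replacing $z$ by $-z$ shows that $f(-y)=f(y)$, so $\hat f(S)=0$ when $|S|$ is odd. Averaging over the environment proves the lemma.
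\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:schur}]
A transfer between $i$ and $j$ does not increase $|\rho|$. By Lemma~\ref{lem:stab} it does not decrease $P_G$. Finitely many transfers lead from $\vec p$ to $\vec q$.
\end{proof}

\section{The Comparison Extends to Proper Clauses}\label{sec:proper}

Theorem~\ref{thm:schur} applies to $\Phi^{\rm free}$. For proper clauses it can fail (Section~\ref{sec:disc}), but it remains valid for thresholds if the flatter distribution is regular.

\begin{theorem}\label{thm:proper}
Fix $s,K$ and $\eps>0$, and let $\vec q$ be a sequence of $(s,K)$-regular distributions.
\begin{enumerate}
\item[(a)] If $\vec q\prec\vec p$, $\|\vec p\|_2^2=o(1)$ and $\frac mn\ge r(\vec q)+\eps$, then $\Phi(\vec p,m)$ is satisfiable with probability at most $e^{-\Omega(n)}$.
\item[(b)] If $\frac mn\le r(\vec q)-\eps$, then $\Phi(\vec q,m)$ is w.h.p.\ satisfiable.
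\end{enumerate}
\end{theorem}

Taking $\vec p=\vec q$ shows that $r(\vec q)$ is a sharp threshold. With Carenini's theorem, it follows that
\begin{equation}\label{eq:ru}
r(\vec u)\to r_k\qquad(n\to\infty).
\end{equation}

Let $\Omega_j$ be the set of states with at most $j$ stars, and let $T_j:=T(\Omega_j)$. We first show that a few stars gain little time, following the scheme of~\cite{OAIcomp,Pan}.

\begin{lemma}\label{lem:delete}
There are constants $\delta_0,\eta>0$ such that $\E[T_j-T_0]\le Cn(j/n)^\eta$ for every regular distribution $\vec p$ and all $1\le j\le\delta_0n$.
\end{lemma}
\begin{proof}
By H\"older's inequality, any $j$ variables have mass at most $K^{1/s}(j/n)^\alpha$. Choose $\delta_0$ so that $\Omega_j$ is admissible for $j\le\delta_0n$. Fix $\kappa$ with $1<\kappa<s/\gamma$, and note that $\kappa<2$.

Fix $j$ and a variable $i$. Start the process from $A:=\{x\in\Omega_j:x_i=*\}$ and put $\Delta_i:=(\min\{T(A),N\}-T_{j-1})_+$. Then
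\[
\Delta_i^\kappa\le\kappa\int_0^N\one[T_{j-1}\le t<T(A)]\,(T(A)-t)^{\kappa-1}\dif t .
\]
The Markov property and Jensen's inequality give
\begin{equation}\label{eq:delta}
\E\Delta_i^\kappa\le\kappa\,\E\int_0^N\one[A_t\ne\emptyset,\ T_{j-1}\le t]\,\Lambda_t^{\kappa-1}\dif t .
\end{equation}

The set $A_t$ is determined by the clauses that avoid $i$. For $\sigma=\pm1$, let $\mathcal C_\sigma$ consist of the clauses up to time $t$ that contain $i$ and whose literals on $i$ are all false when $x_i=\sigma$. These two Poisson collections are independent of each other and of $A_t$. View a clause of $\mathcal C_\sigma$ as a constraint on states by substituting $\sigma$ for $x_i$.

This substitution maps $A_t$ into $\Omega_{j-1}$. Hence, if $T_{j-1}\le t$ and $A_t\neq\emptyset$, each of the two collections kills $A_t$. In either collection, the constraints that kill a given non-empty $A'\subseteq A_t$ have intensity at most $tk\frac{p_i}2\big(\frac{b(A')+p_i}2\big)^{k-1}$. By Lemma~\ref{lem:short} and $s\le2$, for $t\le N$ and $A_t\ne\emptyset$ we get
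\[
\Pr[T_{j-1}\le t\mid A_t]\le\min\{1,Cw_i\Lambda_t^{-1/\gamma}\}^2\le Cw_i^s\Lambda_t^{-s/\gamma}.
\]
Insert this in~\eqref{eq:delta}, split according to $L\le\Lambda_t<2L$, and use~\eqref{eq:occ}. The result is
\[
\E\Delta_i^\kappa\le Cw_i^s\sum_LL^{\kappa-s/\gamma}\le Cw_i^s .
\]

Now let $D_j:=\min\{T_j,N\}-\min\{T_{j-1},N\}$. If $D_j>0$, a longest surviving state of $\Omega_j$ has exactly $j$ stars, and $\Delta_i=D_j$ for each of them. Thus $jD_j^\kappa\le\sum_i\Delta_i^\kappa$. Regularity and Jensen's inequality yield $\E D_j\le C(n/j)^{1/\kappa}$. Summing these increments proves the lemma with $\eta=1-1/\kappa$, since $\E(T_j-N)_+\le1$ by~\eqref{eq:tail}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:proper}]
Run the clause process for $\vec q$ and write $r=r(\vec q)\le2\cdot4^k$. Let $H_j$ be the number of clauses up to and including time $T_j$, so that $\E H_j=\E T_j$. Let $Y_m$ be the least number of stars in a state that violates none of the first $m$ clauses. Then $Y_m\le j$ if and only if $H_j>m$.

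Changing one clause changes $Y_m$ by at most $1$. By the bounded differences inequality~\cite{McD}, $Y_m$ deviates from its mean by at least $x$ in a given direction with probability at most $e^{-2x^2/m}$. Comparing $\E Y_m$ with $j/2$, we obtain
\begin{equation}\label{eq:dich}
\min\big\{\Pr[H_0>m],\ \Pr[H_j\le m]\big\}\le e^{-j^2/(2m)} .
\end{equation}

(a) By monotonicity we may take $m=\lceil(r+\eps)n\rceil$. By Lemma~\ref{lem:delete} there is a constant $\delta>0$ such that $j=\lfloor\delta n\rfloor$ satisfies $\E H_j\le(r+\eps/2)n$. Markov's inequality gives $\Pr[H_j\le m]=\Omega(1)$, so~\eqref{eq:dich} gives $\Pr[H_0>m]\le e^{-\Omega(n)}$. By Theorem~\ref{thm:schur}, the same bound holds for the probability that $\Phi^{\rm free}(\vec p,m)$ is satisfiable. All clauses of that formula are proper with probability at least $(1-\binom k2\|\vec p\|_2^2)^m=e^{-o(n)}$. Conditioning on this event proves (a).

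(b) We may assume $r\ge\eps$. Put $m':=\lfloor(r-\eps/3)n\rfloor$ and $j:=\lceil n^{2/3}\rceil$. The block argument behind~\eqref{eq:block} gives $\Pr[H_0\le m']\le m'/(rn)$. Hence $\Pr[H_0>m']=\Omega(1)$, and~\eqref{eq:dich} shows that $H_j>m'$ w.h.p. By Lemma~\ref{lem:delete} and Markov's inequality, $H_j-H_0\le\eps n/3$ w.h.p. So the first $\lfloor m+\eps n/3\rfloor$ free clauses are w.h.p.\ satisfiable. By~\eqref{eq:pmax}, the expected number of improper clauses among them is $O(n^{1-\alpha})$. They therefore w.h.p.\ include the first $m$ proper clauses, which have the law of $\Phi(\vec q,m)$.
\end{proof}

\section{Heavier Variables are More Expensive}\label{sec:price}

To see how fast $r$ changes, define the \emph{price} of variable $i$ as
\[
\varphi_i:=\frac k{2^kn}\int_0^\infty t\,\E\big[\one[i\in B_t]\,b_t^{k-1}\big]\dif t\ \ge0 .
\]
The tail bound~\eqref{eq:tail} allows us to integrate~\eqref{eq:deriv} over $t$. Along any smooth path of distributions, we obtain
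\begin{equation}\label{eq:grad}
\frac{\mathrm d}{\mathrm d\lambda}\,r(\vec p(\lambda))=-\sum_i\varphi_i\,\frac{\mathrm dp_i}{\mathrm d\lambda}.
\end{equation}
The same tail bound gives
\begin{equation}\label{eq:cut}
\varphi_i\le1+C\,\E\int_0^N\one[i\in B_t]\,b_t^{k-1}\dif t .
\end{equation}
The goal of this section is the following estimate.

\begin{theorem}\label{thm:price}
Let $\vec p$ be a regular distribution and let $w_i>w_j$. Then
\begin{equation}\label{eq:low}
\varphi_i-\varphi_j\ge c\,(w_i-w_j)\,e^{-C(w_i+w_j)} .
\end{equation}
If all weights are at most $n^{1/3}$, then also
\begin{equation}\label{eq:up}
\varphi_i-\varphi_j\le C\,\frac{w_i-w_j}{w_i+w_j}.
\end{equation}
\end{theorem}

We need three lemmas on the backbone. The first adapts the flip argument of~\cite{OAIvar}.

\begin{lemma}\label{lem:flip}
Let $\vec p$ be regular with total mass at least $\frac12$, and let $F\subseteq[n]$. Start the process from $\{x\in\{\pm1\}^n:x_l=1\text{ for all }l\in F\}$. For every non-empty $I\subseteq[n]\setminus F$ with $|I|\le k$, and all $\tau\le N$ and $L\ge1$,
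\[
\E\int_0^\tau\one[I\subseteq B_t,\ L\le\Lambda_t<2L]\dif t\le CL\prod_{i\in I}g_i,\qquad g_i:=\min\{1,C\tau p_iL^{-1/\gamma}\}.
\]
\end{lemma}
\begin{proof}
Fix $\sigma\in\{\pm1\}^I$, and let $A_t^\sigma$ be the set of $x\in A_t$ that agree with $\sigma$ on $I$. It is determined by the clauses that $\sigma$ does not satisfy. For $i\in I$, let $\mathcal C_i$ consist of the clauses up to time $t$ in which $i$ is the one and only variable of $I$ with a literal that is true under $\sigma$. These classes are disjoint, so they are independent of each other and of $A^\sigma_t$. View a clause of $\mathcal C_i$ as the constraint that it be satisfied after $x_i$ is flipped.

Suppose that $I\subseteq B_t$ with values $\sigma$. Then $A_t=A_t^\sigma\neq\emptyset$. Flipping $x_i$ in any $x\in A_t$ violates some clause, and that clause belongs to $\mathcal C_i$. So each $\mathcal C_i$ kills $A_t^\sigma$.

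The constraints of $\mathcal C_i$ that kill a given non-empty $A'\subseteq A_t^\sigma$ have intensity at most $tk\frac{p_i}2(b(A')/2)^{k-1}$. By Lemma~\ref{lem:short}, given $A_t^\sigma$ with $\Lambda(A_t^\sigma)\ge L$, all the classes kill it with probability at most $\prod_{i\in I}g_i$. Now apply~\eqref{eq:occ} to the process $A_t^\sigma$ and sum over $\sigma$.
\end{proof}

\begin{lemma}\label{lem:back}
There is a constant $\delta>0$ such that every regular distribution satisfies
\[
\text{(a)}\quad\varphi_i\le C(1+w_i^{s-1})\ \text{ for all }i,\qquad\qquad
\text{(b)}\quad\E\int_{\delta n}^{N/2}b_t^{2k-2}\dif t\ge c .
\]
\end{lemma}
\begin{proof}
Use Lemma~\ref{lem:flip} with $F=\emptyset$ and $1\le L\le N$. Since $0<s-1\le1$ and $(s-1)/\gamma>\alpha$, we have $g_i\le C(\tau p_i)^{s-1}L^{-\alpha}$. Regularity gives $g:=\sum_lp_lg_l\le CL^{-\alpha}$, and~\eqref{eq:pmax} gives $p_{\max}\le CL^{-\alpha}$.

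Expand $b_t^{k-1}$ as a sum over $k-1$ indices. Each index either is new, which contributes a factor of at most $g$, or equals $i$ or an earlier index, which contributes at most $kp_{\max}$. Hence
\begin{equation}\label{eq:level}
\E\int_0^\tau\one[i\in B_t,\ L\le\Lambda_t<2L]\,b_t^{k-1}\dif t\le CLg_i(g+kp_{\max})^{k-1}\le C(\tau p_i)^{s-1}L^{1-k\alpha}.
\end{equation}
As $k\alpha>1$, this is summable over $L$. Taking $\tau=N$ and using~\eqref{eq:cut} proves (a).

For (b), multiply~\eqref{eq:level} by $p_i$ and sum over $i$:
\begin{equation}\label{eq:level2}
\E\int_0^\tau\one[L\le\Lambda_t<2L]\,b_t^k\dif t\le C(\tau/n)^{s-1}L^{1-k\alpha}.
\end{equation}
By~\eqref{eq:kill}, $\Pr[T_0\le\tau]=\E\int_0^\tau(b_t/2)^k\dif t$. So~\eqref{eq:level2} provides a constant $\delta>0$ with $\Pr[T_0\le\delta n]\le\frac14$. A union bound over assignments gives $\Pr[T_0>N/2]\le2^ne^{-N/2^{k+1}}\le\frac14$. Therefore $\E\int_{\delta n}^{N/2}(b_t/2)^k\dif t\ge\frac12$.

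By~\eqref{eq:level2} there is a constant $L_0$ such that the times with $\Lambda_t\ge L_0$ contribute at most $\frac14$ to this integral. Thus $\E\int_{\delta n}^{N/2}\one[\Lambda_t<L_0]\,b_t^k\dif t\ge2^k/4\ge1$. The Cauchy--Schwarz inequality and~\eqref{eq:occ} give $\E\int_{\delta n}^{N/2}b_t^{2k}\dif t\ge1/L_0$. Since $b_t\le1$, (b) follows.
\end{proof}

The bound in (a) grows with the weight. We remove this growth by relating the time that a heavy variable spends in the backbone to the quantity we are trying to bound.

\begin{lemma}\label{lem:boot}
If $\vec p$ is a regular distribution with all weights at most $2n^{1/3}$, then $\varphi_i\le C$ for all $i$.
\end{lemma}
\begin{proof}
Put $l_0:=\lceil\log_2N\rceil$. For $0\le l\le l_0$, a \emph{pinned process of order $l$} is specified by a set $F$ of at most $l$ variables and a vector $\vec p\,'$ with $0\le p'_i\le p_i$ on $F$ and $p'_i=p_i$ elsewhere. It is the clause process for $\vec p\,'$, started from the assignments that equal $1$ on $F$. The vector $\vec p\,'$ is regular and has total mass at least $\frac12$, so Lemma~\ref{lem:flip} applies.

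Write $\|Y\|:=(\E\int_0^N|Y_t|^{k-1}\dif t)^{1/(k-1)}$. Let $X_l$ be the supremum of $\|b_t\|$ over all pinned processes of order $l$. Trivially $X_l\le N$. By~\eqref{eq:cut}, it suffices to show that $X_0\le C$.

Choose a constant $w_0\ge1$ with $16Kw_0^{\gamma-s}\le\frac12$. Consider a pinned process of order $l<l_0$. Call a variable outside $F$ \emph{light} if its weight is at most $w_0$, and \emph{heavy} otherwise. Let $b_t^{\rm light}$ be the mass of the light variables in $B_t$. By Minkowski's inequality,
\begin{equation}\label{eq:mink}
\|b_t\|\le N^{1/(k-1)}\,l_0\,p_{\max}+\|b_t^{\rm light}\|+\sum_{i\text{ heavy}}p_i\,\big\|\one[i\in B_t]\big\| .
\end{equation}
The first term is $O(n^{-1/6}\log n)$. For the second, use $k-1\ge2$, expand the square, and apply Lemma~\ref{lem:flip} to pairs of distinct variables:
\[
\|b_t^{\rm light}\|^{k-1}\le\E\int_0^N(b_t^{\rm light})^2\dif t\le N\,\frac{w_0}n+Cw_0^2\sum_LL^{1-2/\gamma}\le C .
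\]

Now fix a heavy variable $i$. Let $S(t):=\Pr[A_t\ne\emptyset]$. For $0\le\theta\le p_i$, let $S_\theta(t)$ be the corresponding probability after we add $i$ to $F$ and set $p'_i=\theta$. This is a pinned process of order $l+1$.

The variable $i$ is in $B_t$ exactly when $A_t$ is non-empty but misses one of the two values of $x_i$. By the symmetry of the signs, $\Pr[i\in B_t]=2(S(t)-S_{p_i}(t))$. Moreover $S(t)\le S_0(t)$, because $\theta=0$ removes all clauses containing $i$. Integrating~\eqref{eq:deriv} over $\theta$ and $t$ gives
\[
\big\|\one[i\in B_t]\big\|^{k-1}\le2\int_0^N\big(S_0(t)-S_{p_i}(t)\big)\dif t\le2Np_iX_{l+1}^{k-1}=4^{k+1}w_iX_{l+1}^{k-1}.
\]
Since $4^{(k+1)/(k-1)}\le16$ and $1+\frac1{k-1}=\gamma$, the third term of~\eqref{eq:mink} is at most
\[
16X_{l+1}\cdot\frac1n\sum_{w_i>w_0}w_i^\gamma\le16Kw_0^{\gamma-s}X_{l+1}\le\tfrac12X_{l+1}.
\]
We have shown that $X_l\le C+\frac12X_{l+1}$ for all $l<l_0$. Hence $X_0\le2C+2^{-l_0}N\le2C+1$.
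\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
Use the coordinates~\eqref{eq:line}, so that $\mu n=w_i+w_j$ and $\rho=\frac{w_i-w_j}{w_i+w_j}$. Apply Lemma~\ref{lem:stab} conditionally on the number of clauses up to time $t$, and average. This gives
\[
\Pr[A_t=\emptyset]=\sum_{d\text{ even}}W_d(t)\rho^d,
\]
with coefficients $W_d(t)\ge0$ that do not depend on $\rho$. By Parseval's identity, $\sum_ddW_d(t)\le\E|J|\le kt$, so we may differentiate term by term on $[-1,1]$. Put $V_d:=\int_0^\infty W_d(t)\dif t$ for $d\ge2$. Comparing with~\eqref{eq:deriv} and integrating over $t$ yields
\begin{equation}\label{eq:series}
\varphi_i-\varphi_j=\frac2{\mu n}\sum_{d=2,4,\dots}d\,V_d\,\rho^{d-1}.
\end{equation}

\emph{Upper bound.} The right-hand side of~\eqref{eq:series} is at most $\rho$ times its value at $\rho=1$. That value is $\varphi_i-\varphi_j$ for the distribution in which $i$ carries all of $\mu$. This distribution is $(s,2K)$-regular and has weights at most $2n^{1/3}$. Lemma~\ref{lem:boot} now gives~\eqref{eq:up}.

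\emph{Lower bound.} We keep only the term $d=2$. Let $\tilde A_t$ be the set of assignments that satisfy those clauses up to time $t$ which avoid $i$ and $j$. Write $\tilde b_t=b(\tilde A_t)$, and condition on $\tilde A_t\ne\emptyset$. Call a clause \emph{forcing} if exactly one of its literals is on $i$ or $j$ and the other $k-1$ are false throughout $\tilde A_t$. The number of forcing clauses up to time $t$ is Poisson with mean $kt\mu(\tilde b_t/2)^{k-1}$. The number of all clauses that meet $\{i,j\}$ has mean at most $kt\mu$.

Suppose that exactly two clauses meet $\{i,j\}$ and that both are forcing. This event is determined by the environment of Section~\ref{sec:schur}. On it, $|J|=2$, and the instance defining $f(y_1,y_2)$ is satisfiable exactly when $y_1z$ and $y_2z$ can both be true. Thus $f(y_1,y_2)=\frac12(1-y_1y_2)$ and $\hat f(J)^2=\frac14$. It follows that
\begin{equation}\label{eq:w2}
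W_2(t)\ge\tfrac18\,e^{-kt\mu}\,(kt\mu)^2\,\E\big[(\tilde b_t/2)^{2k-2}\big].
\end{equation}

Condition $\vec p$ on avoiding $i$ and $j$. Since $\mu\le2p_{\max}=o(1)$, the resulting distribution is $(s,4K)$-regular. The process $\tilde A_t$ is its clause process slowed down by the factor $(1-\mu)^k\ge\frac12$, and the backbone masses differ by the factor $1-\mu$. Lemma~\ref{lem:back}(b) therefore gives $\E\int_{\delta n}^N\tilde b_t^{2k-2}\dif t\ge c$. With~\eqref{eq:w2}, we get $V_2\ge c(\mu n)^2e^{-kN\mu}$. Inserting this in~\eqref{eq:series} proves~\eqref{eq:low}.
\end{proof}

\section{The Hellinger Distance Measures the Loss}\label{sec:hell}

We now integrate the prices to obtain the main theorem.

\statehell

It is convenient to work with
\[
\psi(w):=\min\{|w-1|,(w-1)^2\}=\min\{1,(w-1)^2\}+(w-2)_+ .
\]
For $w\ge0$ we have $(\sqrt w-1)^2\le\psi(w)\le6(\sqrt w-1)^2$. Hence
\begin{equation}\label{eq:psi}
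h(\vec p)\le\frac1n\sum_i\psi(w_i)\le6h(\vec p).
\end{equation}

\begin{lemma}\label{lem:loss}
For every distribution $\vec p$ there is a distribution $\vec q\prec\vec p$ with all weights at most $2$ and $r(\vec q)\le r(\vec u)-c\,h(\vec p)$. The constant $c$ depends only on $k$.
\end{lemma}
\begin{proof}
While some weight exceeds $2$, move mass from that variable to a heaviest variable of weight below $2$, until one of the two has weight $2$. Each step is a transfer, and the procedure ends with a distribution $\vec q\prec\vec p$ with weights $w'_i\le2$. With at most one exception, every variable ends with its original weight or with weight $2$.

Let $S:=\sum_i(w'_i-1)^2$ and $D:=\sum_i(w_i-2)_+$. If $D=0$, then $\sum_i\psi(w_i)=S$. If $D>0$, some donor ends with weight $2$, so $S\ge1$ and $\sum_i\min\{1,(w_i-1)^2\}\le S+1\le2S$. At least $D/2$ variables receive mass, and all but at most one of them end with weight $2$. Counting a donor as well gives $S\ge D/2$. In both cases, $nh(\vec p)\le\sum_i\psi(w_i)\le4S$.

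The distributions $\vec u+\lambda(\vec q-\vec u)$ with $0\le\lambda\le1$ have weights at most $2$, so they are $(2,4)$-regular. By~\eqref{eq:grad} and~\eqref{eq:low},
\[
-\frac{\mathrm dr}{\mathrm d\lambda}=\sum_i\Big(q_i-\frac1n\Big)\varphi_i=\frac1n\sum_{i<j}(q_i-q_j)(\varphi_i-\varphi_j)\ge\frac{c\lambda}{n^2}\sum_{i<j}(w'_i-w'_j)^2=\frac{c\lambda S}n .
\]
Integrating over $\lambda$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:gain}
Every regular distribution satisfies $r(\vec p)\ge r(\vec u)-C\,h(\vec p)-Cn^{-(s-\gamma)/6}$.
\end{lemma}
\begin{proof}
First assume that all weights are at most $n^{1/3}$. The surplus of the variables with $w_i>1$ equals the deficit of those with $w_j<1$. So there are numbers $\pi_{ij}\ge0$, indexed by the pairs with $w_i>1>w_j$, such that $\sum_j\pi_{ij}=(w_i-1)/n$ and $\sum_i\pi_{ij}=(1-w_j)/n$.

The distributions $\vec u+\lambda(\vec p-\vec u)$ are regular by convexity. At each of them, the weights of such a pair sum to at least $1$ and differ by at most $w_i-w_j$. So~\eqref{eq:up} gives $\varphi_i-\varphi_j\le C\min\{1,w_i-w_j\}$, and
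\[
-\frac{\mathrm dr}{\mathrm d\lambda}=\sum_{i,j}\pi_{ij}(\varphi_i-\varphi_j)\le C\sum_{i,j}\pi_{ij}\big(\min\{1,w_i-1\}+1-w_j\big)=\frac Cn\sum_i\psi(w_i).
\]
By~\eqref{eq:psi}, $r(\vec p)\ge r(\vec u)-Ch(\vec p)$.

In general, lower all weights above $n^{1/3}$ to $n^{1/3}$. Distribute the released mass among the variables of weight below $1$, raising none of them above $1$. Call the result $\vec q$. No weight has moved away from $1$ or past it, so $h(\vec q)\le h(\vec p)$. The segment from $\vec q$ to $\vec p$ is $(s,K+1)$-regular, and hence $(s',K+2)$-regular for $s':=(s+\gamma)/2$. Apply~\eqref{eq:grad} and Lemma~\ref{lem:back}(a) with $s'$ along this segment. Since prices are non-negative,
\[
r(\vec q)-r(\vec p)\le C\sum_{w_i>n^{1/3}}p_iw_i^{s'-1}\le CKn^{-(s-s')/3}.
\]
The first case applies to $\vec q$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hell}]
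For (a), take $\vec q\prec\vec p$ from Lemma~\ref{lem:loss}. It is $(2,4)$-regular, and~\eqref{eq:ru} gives $\frac mn\ge r(\vec q)+\eps/2$ for large $n$. Now apply Theorem~\ref{thm:proper}(a).

For (b), we may assume $s\le2$. Lemma~\ref{lem:gain} and~\eqref{eq:ru} give $\frac mn\le r(\vec p)-\eps/2$ for large $n$. Now apply Theorem~\ref{thm:proper}(b).
\end{proof}

\section{Larger Power Law Exponents have Larger Thresholds}\label{sec:pl}

Theorem~\ref{thm:price} also applies far from the uniform distribution. This lets us follow the threshold through the whole range above the critical exponent.

\statepl

\begin{proof}
Define $r_{k,n}(\beta):=r(\vec p^{\,\beta})$. Then $r_{k,n}(\infty)\to r_k$ by~\eqref{eq:ru}. Put $a:=\frac1{\beta-1}$ and $a_0:=\frac1{\beta_0-1}$. The condition $\beta_0>\frac{2k-1}{k-1}$ says exactly that $\gamma a_0<1$, so we can fix $s\in(\gamma,2]$ with $sa_0<1$. For $0\le a\le a_0$, the average of $(n/i)^a$ over $i\in[n]$ lies between $1$ and $\frac1{1-a}\le k$. Hence
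\begin{equation}\label{eq:plw}
\tfrac1k(n/i)^a\le w_i\le(n/i)^a .
\end{equation}
All these distributions are thus $(s,\frac1{1-sa_0})$-regular, and (a) follows from Theorem~\ref{thm:proper}.

For (b), it suffices to show that $ca\le-\mathrm dr/\mathrm da\le Ca$ on $(0,a_0]$ and to integrate. Differentiating $p_i=i^{-a}/\sum_jj^{-a}$ gives
\[
\frac{\mathrm dp_i}{\mathrm da}=\sum_jp_ip_j\ln\frac ji\le p_i\ln\frac ni .
\]
By~\eqref{eq:grad},
\begin{equation}\label{eq:da}
-\frac{\mathrm dr}{\mathrm da}=\sum_i\varphi_i\,\frac{\mathrm dp_i}{\mathrm da}=\sum_{i<j}p_ip_j\,(\varphi_i-\varphi_j)\ln\frac ji .
\end{equation}

All terms of the last sum are non-negative by~\eqref{eq:low}. Keep the $\Omega(n^2)$ pairs with $\frac n4\le i\le\frac n2$ and $j\ge\frac{3n}4$. By~\eqref{eq:plw}, their weights lie in $[\frac1k,4]$, and $w_i-w_j=w_j((j/i)^a-1)\ge\frac ak\ln\frac32$. So~\eqref{eq:low} gives the lower bound $ca$.

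For the upper bound, first let $a\le\frac13$. All weights are then at most $n^{1/3}$, and $\frac{w_i-w_j}{w_i+w_j}\le a\ln\frac ji$ for $i<j$. By~\eqref{eq:up},
\[
-\frac{\mathrm dr}{\mathrm da}\le Ca\sum_ip_i\ln^2\frac ni\le Ca\int_0^1x^{-1/3}\ln^2x\dif x\le Ca .
\]
If $a>\frac13$, use the first sum in~\eqref{eq:da} together with Lemma~\ref{lem:back}(a):
\[
-\frac{\mathrm dr}{\mathrm da}\le C\sum_i(1+w_i^{s-1})\,p_i\ln\frac ni\le C\int_0^1x^{-sa_0}\ln\frac1x\dif x .
\]
This is a constant, and hence at most $Ca$. Part (b) follows.

For $\beta\ge3$, the last assertion of the theorem is (b) with $\beta_0=3$ and $\beta'=\infty$. For $\frac{2k-1}{k-1}<\beta<3$, it follows from $0\le r_{k,n}(\beta)\le r_{k,n}(3)$. This inequality holds because~\eqref{eq:series}, which does not use regularity, shows that~\eqref{eq:da} is non-negative.
\end{proof}

\section{Discussion of the Results}\label{sec:disc}

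The behavior of the single-flip bounds in~\cite{FKRSS} reflects the true thresholds. Among distributions with $\|\vec p\|_2^2=o(1)$ the uniform one is extremal, and above the critical exponent a heavier power law has a strictly smaller threshold. We close with remarks on the hypotheses and on what remains open.

First, the moment condition in Theorem~\ref{thm:hell}(b) cannot be weakened to $s=\frac k{k-1}$. Give $k$ variables probability $n^{-1/k}$ each and spread the remaining mass evenly. The moment of order $\frac k{k-1}$ is bounded and $h(\vec p)\to0$. Yet at every constant positive density, all $2^k$ clauses on these $k$ variables appear with probability bounded away from zero. The same obstruction produces the critical exponent in~\cite{FKRSS}.

Second, Theorem~\ref{thm:schur} does not hold verbatim for proper clauses. Let $\vec q$ give probability $n^{-1/(2k)}$ to each of $k\ge3$ variables and spread the rest evenly. Let $\vec p$ put the mass of these $k$ variables on a single one of them, so that $\vec q\prec\vec p$. For $m=\lfloor n/2\rfloor$, the formula $\Phi(\vec q,m)$ is w.h.p.\ unsatisfiable, as it contains all $2^k$ clauses on the heavy variables. In $\Phi(\vec p,m)$, keep the first two literals of each clause that avoid the heavy variable. This leaves a uniform $2$-SAT formula of density $\frac12+o(1)$, which is satisfiable with probability $1-o(1)$~\cite{CR}. We do not know whether $\vec u$ maximizes the satisfiability probability of $\Phi(\vec p,m)$ for all finite $n$ and $m$.

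Third, Theorem~\ref{thm:hell}(b) needs $k\ge3$. Give $n/w^2$ variables the weight $w$, where $w\to\infty$ slowly, and spread the rest evenly. The second moment of the weights tends to $2$ and $h(\vec p)\to0$. For $k\ge3$ the threshold still tends to $r_k$, whereas for $k=2$ it drops from $1$ to $\frac12$~\cite{FR19}.

Finally, we have not optimized the constants, and they do not replace the numerical bounds of~\cite{FKRSS} for small $\beta$. Theorem~\ref{thm:pl} compares thresholds at each large $n$ and makes no claim that $r_{k,n}(\beta)$ converges for finite $\beta$. It would be interesting to find the exact coefficient of $\beta^{-2}$. Another question is whether Theorem~\ref{thm:schur} has an analogue for variables with three or more values, where the product of two factors in Lemma~\ref{lem:stab} is no longer available.

\begin{thebibliography}{99}\small
\bibitem{AV} D.~Achlioptas and F.~Vorobyev. The random $k$-SAT threshold. arXiv:2612.21251.
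\bibitem{ABL09} C.~Ans\'otegui, M.~L. Bonet, and J.~Levy. Towards industrial-like random SAT instances. In \emph{IJCAI}, 2009.
\bibitem{ABL17} C.~Ans\'otegui, M.~L. Bonet, and J.~Levy. Scale-free random SAT instances. arXiv:1708.06805.
\bibitem{BGT} M.~Bayati, D.~Gamarnik, and P.~Tetali. Combinatorial approach to the interpolation method and scaling limits in sparse random graphs. \emph{Ann. Probab.} 41:4080--4115, 2013.
\bibitem{Car} G.~Carenini. A polynomial scaling window for random $k$-SAT and a proof of the satisfiability conjecture. ECCC TR26-229, 2026.
\bibitem{CR} V.~Chv\'atal and B.~Reed. Mick gets some (the odds are on his side). In \emph{FOCS}, 1992.
\bibitem{DSS} J.~Ding, A.~Sly, and N.~Sun. Proof of the satisfiability conjecture for large $k$. \emph{Ann. of Math.} 196:1--388, 2022.
\bibitem{Fri} E.~Friedgut. Sharp thresholds of graph properties, and the $k$-SAT problem. \emph{J. Amer. Math. Soc.} 12:1017--1054, 1999.
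\bibitem{FKRSS} T.~Friedrich, A.~Krohmer, R.~Rothenberger, T.~Sauerwald, and A.~M. Sutton. Bounds on the satisfiability threshold for power law distributed random SAT. In \emph{ESA}, 37:1--37:15, 2017. arXiv:1706.08431.
\bibitem{FKRS} T.~Friedrich, A.~Krohmer, R.~Rothenberger, and A.~M. Sutton. Phase transitions for scale-free SAT formulas. In \emph{AAAI}, 2017.
\bibitem{FR18} T.~Friedrich and R.~Rothenberger. Sharpness of the satisfiability threshold for non-uniform random $k$-SAT. In \emph{SAT}, 2018.
\bibitem{FR19} T.~Friedrich and R.~Rothenberger. The satisfiability threshold for non-uniform random 2-SAT. In \emph{ICALP}, 2019. arXiv:1904.02027.
\bibitem{MOA} A.~W. Marshall, I.~Olkin, and B.~C. Arnold. \emph{Inequalities: Theory of Majorization and Its Applications}. Springer, 2nd edition, 2011.
\bibitem{McD} C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, 148--188, 1989.
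\bibitem{OD} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{OAIlim} OpenAI. A limiting satisfiability threshold for every fixed clause size. Preprint, github.com/openai/math, 2026.
\bibitem{OAIcomp} OpenAI. Computing the random 3-SAT threshold. Preprint, github.com/openai/math, 2026.
\bibitem{OAIvar} OpenAI. Variance of the random $k$-SAT hitting time. Preprint, github.com/openai/math, 2026.
\bibitem{Pan} D.~Panchenko. The satisfiability threshold for random $K$-SAT and the zero-temperature M\'ezard--Parisi formula. arXiv:2611.35973.
\bibitem{Vor} F.~Vorobyev. Polarisation does not change the random $k$-SAT threshold. arXiv:2612.50366.
\end{thebibliography}

\end{document}
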